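\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{rem}[thm]{\bf Remark}
\newtheorem{ass}[thm]{\bf Assumption}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{deff}[thm]{\bf Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dt}{\delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\dd}{\mathcal{D}}
\newcommand{\kk}{\mathcal{K}}
\newcommand{\Rs}{R^\star}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Qed}{\hfill$\diamond$}
\newcommand{\pfbox}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}
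\title{A Sharp Distance for Dimension-Free Online Path Following
in Unknown Fully Actuated Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent controller for unknown control-affine systems learns by cycling through $m+1$ inputs, where $m$ is the input dimension. We determine over what distance this dependence on $m$ can be removed. We consider fully actuated Lipschitz systems with exact state measurements and piecewise constant inputs. The input matrix is known at the initial state, and along a straight reference path its singular values have a known lower bound that exceeds the drift. We find a critical distance in closed form. Every shorter path can be tracked with error linear in the sampling period, with the cycle length and all constants independent of $m$. On every longer path, for an isotropic initial input matrix and a small tolerance independent of $m$, deterministic controllers need $m-1$ linearly independent inputs in the worst case, and randomized controllers need $\Omega(\sqrt m)$ steps. For driftless systems with the singular value bound valid everywhere, a controller that may abandon the path can again use a number of steps independent of $m$. For deterministic controllers, the least such number is exponential in the distance.
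\end{abstract}

\section{Introduction}\label{sec: intro}
After a failure, a controller may know little more than the dynamics at the current state and a bound on how fast they vary. Shafa and Ornik \cite{SO} showed that this information certifies a set of reachable states, computed from a proxy system on a ball $\B$. Meng, Shafa, Wei, and Ornik \cite{MSWO} proposed an online controller that approaches such a state along a straight reference path. It repeats the learning cycle of \cite{OCIT}, which applies $m+1$ affinely independent inputs, and its tuning conditions contain an error term proportional to $m^{9/2}\dt$, where $\dt$ is the sampling period. The method is meant to be iterated to reach more distant states, as is done in \cite{RPC}.

We ask whether the effort of learning has to grow with $m$. Let $b$ be the least singular value of the initial input matrix, let $L$ be the Lipschitz bound of the input matrix, and let $\beta\le b$ be a known lower bound on its singular values along the path. The answer changes at the distance
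\begin{equation}\label{E: R}
\Rs:=\frac1L\left(\sqrt{b^2-\beta^2}+\beta\Big(\pi-\arccos\frac{\beta}{b}\Big)\right).
\end{equation}
For fully actuated systems with exact measurements, piecewise constant inputs, and drift smaller than $\beta$, we prove the following.
\begin{enumerate}
\item Below $\Rs$, a cycle whose length is independent of $m$ tracks the path with error $O(\dt)$, uniformly in $m$ (Theorem \ref{thm: upper}). This covers all targets of \cite[Algorithm 1]{MSWO}.
\item Beyond $\Rs$, if the initial input matrix is $bI$ and the tolerance is small, a deterministic path-following controller needs $m-1$ linearly independent inputs in the worst case. On long paths it needs a number of steps proportional to $m$ times the length, which is tight (Theorem \ref{thm: det} and Proposition \ref{prop: coord}). Randomization does not move the threshold (Theorem \ref{thm: rand}).
\item If there is no drift and the bound $\beta$ holds everywhere, a controller that may travel back and forth reaches any target in a number of steps independent of $m$. For deterministic controllers, the least such number grows exponentially with the distance (Theorem \ref{thm: free}).
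\end{enumerate}

Existing lower bounds for learning to control linear systems concern regret or noisy samples \cite{CH,TZMMP}, and those in \cite{LTSM} concern estimating reachable sets. The work closest to ours is on solving $Au=w$ from products with $A$ and none with $A^\top$. The cyclic shift defeats Krylov methods \cite{NRT}, and Derezi\'nski, Epperly, and Meyer \cite{DEM} proved that every such algorithm needs $\Omega(m)$ products for some orthogonal $A$; see also \cite{HHT}. Polynomial methods succeed when the spectrum does not surround the origin \cite{Nev}, and dimension-free guarantees under an eigenvalue angle gap appear in \cite{CEMMU}. Those results treat one fixed matrix. A controller starts from a known matrix and can experiment with every matrix on the way, and a single input reveals a continuum of products. Our contribution is to find the exact distance at which this advantage is lost, and the cost of recovering it by backtracking. Borrowed techniques are credited where they are used.

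Section \ref{sec: pre} fixes the model. Section \ref{sec: crit} derives the properties of $\Rs$, and Section \ref{sec: control} uses them to build the controller. Section \ref{sec: lower} contains the lower bounds, and Section \ref{sec: case} works out an example.

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\smin$ for the least singular value. The segment from $0$ to $y$ is $[0,y]$, and $SO(m)$ is the rotation group of $\R^m$.

\section{Preliminaries}\label{sec: pre}
Consider the unknown system
\begin{equation}\label{E: sys}
\dot\xb(t)=f(\xb(t))+G(\xb(t))\ub(t),\quad \xb(0)=0,
\end{equation}
with $\xb(t),\ub(t)\in\R^m$ and $|\ub(t)|\le1$. The maps $f$ and $G$ have known Lipschitz bounds $L_f\ge0$ and $L>0$. The matrix $G_0:=G(0)$ is known, and $b:=\smin(G_0)>0$. The hypotheses of \cite{MSWO} reduce to this square case when states are restricted to the image of $G_0$ and inputs to its row space.

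Fix a target $y\ne0$. Put $\eb:=y/|y|$, and let $s:=\langle x,\eb\rangle$ measure the progress of a state $x$.

\begin{ass}\label{ass: margin}
Numbers $0\le\alpha<\beta\le b$ are known such that $|f(x)|\le\alpha$ and $\smin(G(x))\ge\beta$ for all $x\in[0,y]$. \Qed
\end{ass}

Let $\dd$ be the class of systems consistent with these data. Let $\dd_0$ be the class of systems with $f\equiv0$, $G_0=bI$, $G$ $L$-Lipschitz, and $\smin(G(x))\ge\beta$ on all of $\R^m$. All our lower bounds hold already for $\dd_0$.

\begin{rem}\label{rem: source}
The ball $\B$ has radius $b/(L_f+L)$, and the targets of \cite[Algorithm 1]{MSWO} satisfy $|f(0)|<b-(L_f+L)|y|$. For them, Assumption \ref{ass: margin} holds automatically with $\beta=b-L|y|$ and $\alpha=|f(0)|+L_f|y|$. Distant targets do require an assumption: with $f\equiv0$ and $G(x)=\max\{b-L|x|,0\}I$, the state never leaves the ball of radius $b/L$. \Qed
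\end{rem}

\begin{deff}\label{def: ctrl}
A \emph{controller} acts in \emph{steps}. At time $t_{i-1}$, where $t_0=0$, it has seen the whole trajectory on $[0,t_{i-1}]$. It either stops or chooses a time $t_i>t_{i-1}$ and an input $u_i$ to hold until $t_i$. A run that stops at time $t_N$ \emph{reaches $y$ with accuracy $r$} if $|\xb(t_N)-y|\le r$. It \emph{follows the path with accuracy $r$} if $|\xb(t)-\theta(t)y|\le r$ on $[0,t_N]$ for some nondecreasing $\theta:[0,t_N]\to[0,1]$ with $\theta(t_N)=1$. \Qed
\end{deff}

The advancing waypoints of \cite{MSWO} are designed to follow the path in this sense. The definition imposes no deadline. A run that follows the path satisfies $s(t_N)\ge|y|-r$ and
\begin{equation}\label{E: follow}
|\xb(t)-s(t)\eb|\le r,\qquad s(t')\ge s(t)-2r\quad(t'\ge t).
\end{equation}

\section{The Critical Distance and Its Properties}\label{sec: crit}
Consider the curve in the complex plane that runs from $b$ along a tangent to the circle of radius $\beta$ about $0$, and then along that circle to $-\beta$. Its length is $L\Rs$. In particular $L\Rs\ge b+\beta$, so the targets in Remark \ref{rem: source} satisfy $|y|<\Rs$. As $\beta$ increases from $0$ to $b$, the distance $\Rs$ increases from $b/L$ to $\pi b/L$.

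This curve describes the fastest way for the response to a fixed input to reverse direction while staying at least $\beta$ in norm. Until a reversal is possible, the straight segment from $G_0$ to the current matrix stays invertible. Proofs for this section are in Appendix \ref{app: crit}.

\begin{lem}\label{lem: angle}
Let $|y|<\Rs$, $\omega:=\min\{\pi/2,\,L(\Rs-|y|)/\beta\}$, and $\gamma:=\beta\sin(\omega/2)$. For every system in $\dd$, $z\in[0,y]$, and $t\in[0,1]$,
\[
\smin\big((1-t)G_0+tG(z)\big)\ge\gamma. \tag*{$\diamond$}
\]
\end{lem}

A product with any matrix on this segment can be evaluated at $z$, since $G_0$ is known. We can therefore carry the inverse of $G_0$ along the segment by the Newton--Schulz iteration, a standard continuation device \cite{PKRK}.

\begin{prop}\label{prop: poly}
Let $|y|<\Rs$ and $0<\eps\le1/4$. There is a real polynomial $p$ of degree less than $2^{\lceil5L|y|/\gamma\rceil}\log_2(1/\eps)$, depending only on $\eps$ and $L|y|/\gamma$, such that
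\begin{equation}\label{E: poly}
\|I-Ap(A)\|\le\eps,\qquad A:=G(z)G_0^{-1},
\end{equation}
for every system in $\dd$ and every $z\in[0,y]$. \Qed
\end{prop}

\section{Control Synthesis Below the Critical Distance}\label{sec: control}
The controller evaluates $p(A)w$ for a single vector $w$, using the response to each probe as the next probe. It never identifies $G$. This is the principle of Jacobian-free Krylov methods \cite{KK}. Splitting a cycle into a probing phase and a holding phase was suggested in \cite{OCIT}.

Choose a speed $0<\nu<\beta-\alpha$ and put
\[
\eta:=(\beta-\alpha-\nu)/3,\qquad \bar G:=\|G_0\|+L|y|.
\]
Let $p(\lambda)=\sum_{j=0}^kc_j\lambda^j$ satisfy \eqref{E: poly} with $\eps=\eta/(3\beta)$. A cycle has $M:=\lceil6(k+1)\bar G/\eta\rceil$ steps of duration $\dt$. Write $\tau:=M\dt$, $\tau_n:=n\tau$, and $z(t):=\min\{\nu t,|y|\}\,\eb$. In Algorithm \ref{alg: main}, $\Delta x$ is the displacement during the step just taken.

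\begin{algorithm}[H]
\caption{Path Following Without Identification}\label{alg: main}
\begin{algorithmic}[1]
\Require $G_0$, $y$, $\nu$, $p$, $M$, $\dt$.
\State $n:=0$.
\Repeat
\State Apply the input $0$; set $\hat f:=\Delta x/\dt$.
\State $w_0:=(z(\tau_{n+1})-\xb(\tau_n))/\tau-\hat f$.
\For{$j=1,\dots,k$}
\State $v:=G_0^{-1}w_{j-1}$ and $\kappa:=\max\{1,|v|\}$.
\State Apply $v/\kappa$; set $w_j:=\kappa(\Delta x/\dt-\hat f)$.
\EndFor
\State Apply $u:=G_0^{-1}\sum_{j=0}^kc_jw_j$ for $M-k-1$ steps.
\State $n:=n+1$.
\Until{$\nu\tau_n\ge|y|$.}
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm: upper}
Let $|y|<\Rs$. There are $K,\delta_0>0$ such that, for every system in $\dd$ and every $\dt\le\delta_0$, Algorithm \ref{alg: main} uses admissible inputs and
\[
|\xb(t)-z(t)|\le K\dt
\]
throughout the run. The numbers $k,M,K,\delta_0$ depend only on $\alpha,\beta,b,\|G_0\|,L_f,L,\nu$, and $|y|$, and not on $m$. \Qed
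\end{thm}

The proof is in Appendix \ref{app: control}. The run has at most $|y|/(\nu\dt)+M$ steps. We have not optimized the constants, and they deteriorate rapidly as $|y|$ approaches $\Rs$.

\section{Lower Bounds Beyond the Critical Distance}\label{sec: lower}
Proofs for this section are in Appendix \ref{app: lower}.

\subsection{A Family of Hard Systems}
Let $|y|>\Rs$, and define
\begin{equation}\label{E: g}
g:=\min\Big\{\frac{|y|-\Rs}{3},\frac{\beta}{L}\Big\},\qquad r_0:=\frac{Lg^2}{24\beta}.
\end{equation}
Parametrize the curve of Section \ref{sec: crit} at speed $L$ as $\rho(s)\exp(\mathrm{i}\pi\varphi(s))$, $s\in[0,\Rs]$. Thus $(\rho,\varphi)$ goes from $(b,0)$ to $(\beta,1)$. Extend both functions by constants to $\R$, and let
\[
\psi(s):=\frac{L}{3\beta}\min\big\{g,\max\{s-\Rs-g,0\}\big\}.
\]
For a skew-symmetric $X$ with $X\eb=0$ and $\|X\|\le\pi$, and a vector $\xi\perp\eb$ with $|\xi|\le1$, set $f\equiv0$ and
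\begin{equation}\label{E: hard}
G_{X,\xi}(x):=\rho\,(1+\psi)(I+\psi\,\xi\eb^\top)\exp(\varphi X),
\end{equation}
where $\rho,\varphi,\psi$ are evaluated at $s$.

This system has three parts. On $[0,\Rs]$ it builds up the rotation $V:=\exp X$, which can be any rotation fixing $\eb$. It is then constant over a distance $g$, too far for a path-following controller to retreat. Finally a shear deflects the motion toward $\xi$. Cancelling the deflection amounts to solving $Vu=\xi$, and $\xi$ is disclosed only once the first part is out of reach.

\begin{lem}\label{lem: reduction}
System \eqref{E: hard} belongs to $\dd_0$. Suppose a run on it follows the path with accuracy $r\le r_0$. Let $T_1$ and $T_2$ be the first times at which $s=\Rs+g$ and $s=\Rs+2g$. Then $s>\Rs$ after $T_1$, and
\[
\dist(\xi,VS)\le1/2,
\]
where $S$ is spanned by $\eb$ and the inputs active in $(T_1,T_2)$. \Qed
\end{lem}

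\subsection{Controllers That Follow the Path}
The next theorem uses an adversary that fixes $V$ one direction at a time, in the manner of \cite{NY}.

\begin{thm}\label{thm: det}
Let $|y|>\Rs$ and $r\le r_0$. Suppose a deterministic controller follows the path with accuracy $r$ for every system in $\dd_0$.
\begin{enumerate}
\item[(i)] For some system in $\dd_0$, its inputs together with $\eb$ span $\R^m$.
\item[(ii)] For some system in $\dd_0$, it takes at least $(m-2)\lfloor|y|/(2\Rs+4g)\rfloor$ steps. \Qed
\end{enumerate}
\end{thm}

Repeated identification along the coordinate axes, as in \cite{OCIT,MSWO}, attains this order.

\begin{prop}\label{prop: coord}
For all $y\ne0$ and $r>0$, some deterministic controller follows the path with accuracy $r$ for every system in $\dd_0$ in at most $(2m+1)\lceil|y|/h_0\rceil$ steps, where $h_0:=\min\{r/3,\beta/(18L)\}$. \Qed
\end{prop}

Theorems \ref{thm: upper} and \ref{thm: det} and Proposition \ref{prop: coord} give the threshold.

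\begin{cor}\label{cor: threshold}
Fix $b,\beta,L,|y|$, and $r>0$. Let $N_m$ be the least worst-case number of steps with which a deterministic controller follows the path with accuracy $r$ on $\dd_0$. If $|y|<\Rs$, then $\sup_mN_m<\infty$. If $|y|>\Rs$ and $r\le r_0$, then $N_m=\Theta(m)$. \Qed
\end{cor}

The adversary above hides $V$ in directions that the controller has not yet tried, which is impossible against random probes. We instead use a cyclic shift in a random basis. The proof adapts the idea of reducing adaptive queries to block Krylov spaces, due to Chewi et al.\ \cite{CDLLN}; see also \cite{DEM,Sha}.

\begin{thm}\label{thm: rand}
Let $|y|>\Rs$, $r\le r_0$, and $1\le N\le\sqrt{m/2}-2$. For every randomized controller there is a system in $\dd_0$ on which it follows the path with accuracy $r$ in at most $N$ steps with probability at most $1/3$. \Qed
\end{thm}

\subsection{Controllers That May Abandon the Path}
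A driftless system can retrace its trajectory. The controller can then solve an equation at the current state by returning twice to a slightly earlier state, where the matrix is almost the same. The cost of this recursion doubles over each fixed distance. Such growth is unavoidable in high dimension.

\begin{thm}\label{thm: free}
Consider deterministic controllers that reach $y$ with accuracy $r$ for every system in $\dd_0$.
\begin{enumerate}
\item[(i)] If $n\ge1$ is an integer with $L(|y|-r)\ge b-\beta+n\pi\beta/2$, then each of them takes at least
\[
\min\Big\{2^n,\frac{m-1}{n+1}\Big\}
\]
steps on some system in $\dd_0$.
\item[(ii)] If $0<r\le h:=\beta/(9L)$, then one of them always takes at most $24(h/r)\,2^{18L|y|/\beta}$ steps, for every $m$. \Qed
\end{enumerate}
\end{thm}

For fixed $b,\beta,L,r$ and $|y|\to\infty$, the least number of steps that suffices in all dimensions is therefore $\exp(\Theta(L|y|/\beta))$.

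\section{Case Study}\label{sec: case}
Suppose the actuator frame rotates in an unknown way as the state moves. Take $f\equiv0$, $L_f=0$, $G_0=I$, and $L=1$, with $G(x)$ known to be orthogonal. Then $b=\beta=1$, the ball $\B$ has radius $1$, and $\Rs=\pi$.

Here the polynomial of Proposition \ref{prop: poly} can be replaced by a much shorter one. For a unit vector $v$, the curve $G(s\eb)v$ moves on the unit sphere at speed at most $1$. Hence, for $z\in[0,y]$ and $|y|<\pi$, the eigenvalues of $G(z)$ are $\exp(\mathrm{i}\phi)$ with $|\phi|\le|y|$. Let $\sigma:=\sin(|y|/2)$, let $\mathsf T_l$ be the Chebyshev polynomial of degree $l\ge1$, and use the classical substitution
\[
Q(\lambda):=2\sigma^{2l}\lambda^l\,\mathsf T_l\Big(1+\frac{(\lambda-1)^2}{2\sigma^2\lambda}\Big).
\]
This is a real polynomial of degree $2l$ with $Q(0)=1$. At an eigenvalue, the argument of $\mathsf T_l$ equals $1-2\sin^2(\phi/2)/\sigma^2\in[-1,1]$. Since $G(z)$ is normal, $p(\lambda):=(1-Q(\lambda))/\lambda$ satisfies \eqref{E: poly} with $\eps=2\sigma^{2l}$.

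At speed $\nu=0.55$, Algorithm \ref{alg: main} requires $\eps=0.05$. The following numbers $k=2l-1$ of probes per cycle then suffice in every dimension.
\begin{center}
\begin{tabular}{c|cccc}
$|y|$ & $1$ & $2$ & $2.5$ & $3$\\ \hline
$k$ & $5$ & $21$ & $71$ & $1471$
\end{tabular}
\end{center}
These numbers diverge as $|y|\to\pi$, when the arc of possible eigenvalues closes. For the same parameters, the hard systems \eqref{E: hard} are orthogonal up to the start of the shear.

\section{Conclusion}
Under Assumption \ref{ass: margin} and with exact measurements, the dependence of the learning cycle of \cite{MSWO} on the input dimension can be removed up to the distance $\Rs$. No larger distance depending only on $b$, $\beta$, and $L$ has this property. Beyond it, repeated identification is optimal in order among deterministic path-following controllers for $\dd_0$, at fixed small accuracy. Abandoning the path replaces the dependence on dimension by an exponential dependence on distance.

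We have not decided the case $|y|=\Rs$, nor whether a particular anisotropic $G_0$ allows a longer path. The randomized complexity beyond $\Rs$ lies between orders $\sqrt m$ and $m$, and its exact order remains open.

\appendices

\section{Proofs in Section \ref{sec: crit}}\label{app: crit}

\noindent\textbf{Proof of Lemma \ref{lem: angle}:}
Fix a unit vector $v$, and let $w(s):=G(s\eb)v$ for $0\le s\le|z|$. This curve is $L$-Lipschitz. Write $w=\varrho\hat w$ with $\varrho=|w|$. Then $\varrho(0)\ge b$ and $\mu:=\min\varrho\ge\beta$. Let $\phi$ be the angle between $G_0v$ and $G(z)v$. We claim that $\phi\le\pi-\omega$.

We may assume $\phi\ge\pi/2$. Almost everywhere, $|w'|^2=\varrho'^2+\varrho^2|\hat w'|^2$, so the Cauchy--Schwarz inequality gives
\[
|w'|\ge\mu|\hat w'|+\sqrt{1-\mu^2/\varrho^2}\,|\varrho'|.
\]
The curve $\hat w$ has length at least $\phi$, and $\varrho$ takes every value in $[\mu,\varrho(0)]$. Integration yields $L|y|\ge\mu\phi+F(\mu,\varrho(0))$, where
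\begin{align*}
F(\mu,\varrho)&:=\int_\mu^\varrho\sqrt{1-\mu^2/t^2}\,dt\\
&=\sqrt{\varrho^2-\mu^2}-\mu\arccos(\mu/\varrho).
\end{align*}
The function $F$ increases in $\varrho$, and $\partial_\mu F=-\arccos(\mu/\varrho)\ge-\phi$. We may therefore lower $\mu$ to $\beta$ and then $\varrho(0)$ to $b$:
\[
L|y|\ge\beta\phi+F(\beta,b)=L\Rs-\beta(\pi-\phi).
\]
This proves the claim.

Both $G_0v$ and $G(z)v$ have component at least $\beta\cos(\phi/2)\ge\gamma$ along their bisector. So does every convex combination of them. \pfbox

\noindent\textbf{Proof of Proposition \ref{prop: poly}:}
Let $n:=\lceil5L|y|/\gamma\rceil$. Define
\[
\ell_j(\lambda):=1+\min\{j/n,1\}(\lambda-1),
\]
and let $p_0:=1$ and $p_j:=p_{j-1}(2-\ell_jp_{j-1})$. Then $\deg p_j\le2^j-1$. Put $A_j:=\ell_j(A)$ and $E_j:=I-A_jp_j(A)$. We have $E_0=0$ and
\begin{align*}
E_j&=\big(I-A_jp_{j-1}(A)\big)^2\\
&=\big(E_{j-1}-(A_j-A_{j-1})A_{j-1}^{-1}(I-E_{j-1})\big)^2.
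\end{align*}
For $1\le j\le n$,
\[
(A_j-A_{j-1})A_{j-1}^{-1}=\tfrac1n(G(z)-G_0)(A_{j-1}G_0)^{-1}.
\]
The matrix $A_{j-1}G_0$ is a convex combination of $G_0$ and $G(z)$. By Lemma \ref{lem: angle}, the last display has norm at most $L|y|/(n\gamma)\le1/5$. Induction gives $\|E_j\|\le(\frac14+\frac15\cdot\frac54)^2=\frac14$ for $j\le n$.

For $j>n$ we have $A_j=A_{j-1}=A$, so $E_j=E_{j-1}^2$. Take the least $l\ge0$ with $4^{-2^l}\le\eps$. Then $2^l<\log_2(1/\eps)$, and $p:=p_{n+l}$ has the stated properties. \pfbox

\section{Proofs in Section \ref{sec: control}}\label{app: control}

\noindent\textbf{Proof of Theorem \ref{thm: upper}:}
Implied constants depend only on the listed parameters, and $\dt$ is taken small in terms of them. Put $z_n:=z(\tau_n)$. We prove by induction that
\begin{equation}\label{E: ind}
|\xb(\tau_n)-z_n|\le\eta\tau,
\end{equation}
which is true for $n=0$.

Assume \eqref{E: ind}. Under admissible inputs,
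\[
|\dot\xb|\le\alpha+\bar G+(L_f+L)|\xb-z_n|.
\]
Gr\"onwall's inequality gives $|\xb-z_n|=O(\dt)$ during the cycle, for as long as its inputs are admissible. Each such step, with input $u'$, therefore satisfies
\begin{equation}\label{E: step}
\Delta x/\dt=f(z_n)+G(z_n)u'+O(\dt).
\end{equation}
The first $k+1$ inputs are admissible by construction. Hence $\hat f=f(z_n)+O(\dt)$, and
\[
|w_0|\le\nu+\eta+\alpha+O(\dt)\le\beta-\eta.
\]
Let $A:=G(z_n)G_0^{-1}$, so that $\|A\|\le\bar G/b$. Induction on $j$ using \eqref{E: step} gives $w_j=A^jw_0+O(\dt)$ for $j\le k$. Thus $G(z_n)u=Ap(A)w_0+O(\dt)$, and \eqref{E: poly} implies
\begin{equation}\label{E: res}
|G(z_n)u-w_0|\le\eta/3+O(\dt).
\end{equation}
It follows that $|G(z_n)u|\le\beta$. So $|u|\le1$, and \eqref{E: step} holds for the whole cycle.

Sum \eqref{E: step} over the $M$ steps. Replacing each of the first $k+1$ inputs by $u$ changes the total displacement by at most $2(k+1)\bar G\dt\le\eta\tau/3$. By \eqref{E: res} and the definition of $w_0$,
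\[
|\xb(\tau_{n+1})-z_{n+1}|\le\tau\big(2\eta/3+O(\dt)\big)\le\eta\tau.
\]
This closes the induction. Within a cycle, both $\xb(t)$ and $z(t)$ are within $O(\dt)$ of $z_n$, which proves the theorem. \pfbox

\section{Proofs in Section \ref{sec: lower}}\label{app: lower}

\noindent\textbf{Proof of Lemma \ref{lem: reduction}:}
Clearly $G_{X,\xi}(0)=bI$. The inverse of $I+\psi\xi\eb^\top$ is $I-\psi\xi\eb^\top$, whose norm is at most $1+\psi$. Hence $\smin(G_{X,\xi})\ge\rho\ge\beta$.

On $[0,\Rs]$, the derivative of \eqref{E: hard} in $s$ is $(\rho'I+\rho\varphi'X)\exp(\varphi X)$. Since $X$ is skew-symmetric, its norm is at most $(\rho'^2+\pi^2\rho^2\varphi'^2)^{1/2}=L$. On $[\Rs+g,\Rs+2g]$, the derivative is $\frac L3(I+(1+2\psi)\xi\eb^\top)V$, whose norm is at most $L$ because $\psi\le1/3$. Elsewhere it vanishes. So the system is in $\dd_0$.

We have $r\le g/24$ and $|y|\ge\Rs+3g$. Thus $T_1$ and $T_2$ exist, and \eqref{E: follow} gives $s>\Rs$ after $T_1$. In that region, $\dot s=\beta(1+\psi)\eb^\top V\ub$, and so
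\begin{equation}\label{E: shear}
\dot\xb=\beta(1+\psi)V\ub+\psi(s)\dot s\,\xi.
\end{equation}
Integrate over $[T_1,T_2]$. The first term contributes an element of $VS$. The second contributes
\[
\xi\int_{\Rs+g}^{\Rs+2g}\psi(s)\,ds=4r_0\xi.
\]
By \eqref{E: follow}, $\xb(T_2)-\xb(T_1)$ is within $2r$ of $g\eb=gV\eb\in VS$. Hence $4r_0\dist(\xi,VS)\le2r$. \pfbox

\noindent\textbf{Proof of Theorem \ref{thm: det}:}
(i) We find a system \eqref{E: hard} for which $\eb$ and the inputs started before $T_2$ span $\R^m$.

Run the controller on $G_{0,0}$. Let $u_1,\dots,u_j$ be the inputs started before $T_1$, and put $E:=\spn\{\eb,u_1,\dots,u_j\}$. If $E=\R^m$, we are done. Otherwise fix a unit vector $\xi\perp E$.

Let $\mathcal V$ be the set of $V\in SO(m)$ that fix $E$ pointwise. Decomposing $V|_{E^\perp}$ into planar rotations, we can write each $V\in\mathcal V$ as $\exp X$ with $X$ skew-symmetric, $\|X\|\le\pi$, and $X|_E=0$. Choose one such $X$, and call the run on $G_{X,\xi}$ the run for $V$.

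For $u\in E$ and $s\le\Rs+g$, we have $G_{X,\xi}(x)u=\rho(s)u$. So all these runs coincide with the first one up to $T_1$. After $T_1$ they obey \eqref{E: shear}, which depends on $X$ only through $V\ub$. Consequently:

\smallskip
$(*)$ If the first $i$ steps of the run for $V$ end before $T_2$, and $V'\in\mathcal V$ agrees with $V$ on their inputs, then the run for $V'$ has the same first $i$ steps and the same next input.
\smallskip

Suppose we have $V\in\mathcal V$ and $i\ge j$ such that the first $i$ inputs of the run for $V$ start before $T_2$, and
\[
\xi\perp VS,\qquad S:=\spn\{\eb,u_1,\dots,u_i\}.
\]
This holds initially with $V=I$ and $i=j$. By Lemma \ref{lem: reduction}, some input started before $T_2$ lies outside $S$. Let $u_{i'}$ be the first, and put $S':=S+\R u_{i'}$. If $S'=\R^m$, we are done.

Otherwise $\dim S'\le m-1$, so $V|_S$ extends to an isometry of $S'$ into $\xi^\perp$. As $S'$ is a proper subspace, this isometry extends to some $V'\in SO(m)$, and $V'\in\mathcal V$ because $E\subseteq S$. By $(*)$, the supposition holds for $(V',i',S')$. The dimension has increased, so the process ends with $S'=\R^m$.

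(ii) Put $\ell:=\Rs+2g$ and $n:=\lfloor|y|/(2\ell)\rfloor$. We build $G$ as a function of $s$ on the blocks $[2l\ell,2(l+1)\ell]$, $0\le l<n$. The first half of a block carries a translate of a profile \eqref{E: hard}, and the second half carries its mirror image. Outside the blocks already chosen, $G=bI$. All such systems lie in $\dd_0$.

Choose the blocks in order. The choice of block $l$ does not affect the run before $s$ first reaches $2l\ell$. From that time on, apply the argument of (i), including in $E$ the input then in progress and ignoring earlier inputs. That argument and Lemma \ref{lem: reduction} use the profile only up to $T_2$, so they apply to the translate. They give at least $m-1$ steps active between the first visits to $2l\ell$ and $(2l+1)\ell$. At most one of these steps starts earlier. The $n$ time intervals are disjoint, so there are at least $n(m-2)$ steps. \pfbox

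The upper bounds for $\dd_0$ use the following facts. For $u\ne0$, the \emph{move} $u$ is the step that applies $u/|u|$ for time $|u|$; the move $0$ does nothing. Since $f\equiv0$, the move $u$ is the flow of $G(\cdot)u$ over rescaled time $t\in[0,1]$.

\begin{lem}\label{lem: move}
For a system in $\dd_0$ at a state $x$:
\begin{enumerate}
\item[(a)] the move $-u$ undoes the move $u$;
\item[(b)] two steps determine $G(x)u$ to any prescribed accuracy, stay arbitrarily near $x$, and return to $x$;
\item[(c)] if $|w|\le\beta/(9L)$ and $|G(x)u-w|\le|w|/4$, then the move $u$ stays within $|w|/2$ of $x+tw$. \Qed
\end{enumerate}
\end{lem}

\noindent\textbf{Proof:}
Part (a) is reversal of a flow. With $\kappa:=L|u|$, Gr\"onwall's inequality gives
\[
|\xb(t)-x-tG(x)u|\le\tfrac12\kappa\exp(\kappa)|G(x)u|.
\]
For (b), apply this to a small multiple of $u$, using $\|G(x)\|\le b+L|x|$, and then undo the move. In (c), we have $|G(x)u|\le\frac54|w|$ and hence $\kappa\le5/36$. The right side above is then at most $|w|/4$. \pfbox

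\noindent\textbf{Proof of Proposition \ref{prop: coord}:}
Divide $[0,y]$ into $\lceil|y|/h_0\rceil$ equal parts, with endpoints $z_n$. Suppose the current state $x$ is within $h_0$ of $z_n$, and put $w:=z_{n+1}-x$, so $|w|\le2h_0$. By Lemma \ref{lem: move}(b), $2m$ steps that stay within $h_0$ of $x$ give a matrix $\hat G$ with $\|\hat G-G(x)\|\le\beta/5$. Then $u:=\hat G^{-1}w$ satisfies $|G(x)u-w|\le|w|/4$. By Lemma \ref{lem: move}(c), the move $u$ ends within $h_0$ of $z_{n+1}$. During all these steps the state is within $3h_0\le r$ of $z_{n+1}$, which we take as $\theta(t)y$. \pfbox

\noindent\textbf{Proof of Theorem \ref{thm: rand}:}
We construct a random system on which every deterministic controller succeeds with probability at most $1/3$. Averaging over the controller's randomness then gives the theorem. We may take $N$ to be an integer.

\emph{1) The system.} Let $q\in\{N+1,N+2\}$ be odd, and let $n:=2N+2$. Since $qn<m$, we can choose a subspace $H\subseteq\eb^\perp$ and identify it with $(\R^n)^q$. Let $P$ shift the $q$ blocks cyclically. As $q$ is odd, the principal logarithm $X_0$ of $P$ is real and skew-symmetric, and $\|X_0\|<\pi$. Every matrix $\exp(\varphi X_0)$ is a real polynomial in $P$. Let $\xi_0:=(v_0,0,\dots,0)$ for a unit vector $v_0\in\R^n$.

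Take a Haar-distributed orthogonal map $W$ of $H$. Use system \eqref{E: hard} with $\xi=W\xi_0$, $X=WX_0W^\top$ on $H$, and $X=0$ on $H^\perp$.

\emph{2) Revealing $W$.} We reveal $W$ on a growing subspace $D\subseteq H$, initially $\{0\}$. By invariance of Haar measure, conditionally on the revealed data, $W$ maps $D^\perp$ onto $(WD)^\perp$ by a uniformly distributed isometry. This remains true after revealing $Wv$ or $W^\top v$ for any $v$ determined by those data.

At step $i\le N$, let $u_i^H$ be the projection of $u_i$ on $H$, and proceed as follows.
\begin{itemize}
\item Reveal $w_i:=W^\top u_i^H$.
\item If the step starts before $T_1$, reveal $WP^lw_i$ for all $l$. Otherwise reveal only $WPw_i$.
\item If $T_1\in(t_{i-1},t_i]$, also reveal $W\xi_0$.
\end{itemize}
If $s$ returns to $\Rs$ after $T_1$, the run has failed and we stop. Until then, by \eqref{E: hard} and \eqref{E: shear}, the revealed data determine the trajectory, and hence the next input.

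When $w_i$ is revealed, either it is already in $D$, or its component orthogonal to $D$ has a uniformly random direction. In both cases we can arrange that $w_i\in D+\R Z_i$, where $Z_i$ is a standard Gaussian vector of $H$ independent of the past. In the first case, draw $Z_i$ independently. In the second, give the random direction an independent chi-distributed length and add an independent standard Gaussian vector of $D$. Draw any unused $Z_i$ independently. Then $Z_1,\dots,Z_N$ are independent.

Let $\kk:=\spn\{P^lZ_i: i\le N,\ l\ge0\}$, which is $P$-invariant. Until $W\xi_0$ is revealed, $D\subseteq\kk$. Each later step introduces at most one further power of $P$ applied to $\xi_0$. Therefore
\[
Pw_i\in\kk+\spn\{P\xi_0,\dots,P^N\xi_0\}
\]
for every $i$. The projection of $Vu_i$ on $H$ is $WPw_i$, and that of $V\eb$ is zero. By Lemma \ref{lem: reduction}, success implies
\begin{equation}\label{E: kry}
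\dist(Q(P)\xi_0,\kk)\le1/2
\end{equation}
for some polynomial $Q$ with $Q(0)=1$ and $\deg Q\le N<q$.

\emph{3) The probability of \eqref{E: kry}.} Apply the unitary discrete Fourier transform over the blocks. For each $q$th root of unity $\lambda$, it identifies the $\lambda$-eigenspace of $P$ with $\mathbb C^n$. The $\lambda$-component of $Q(P)\xi_0$ is $q^{-1/2}Q(\lambda)v_0$. The $\lambda$-component of any vector of $\kk$ lies in the span of the $\lambda$-components of $Z_1,\dots,Z_N$. Let $\mu_\lambda$ be the squared distance from $v_0$ to this span. Then \eqref{E: kry} gives
\[
\frac1q\sum_\lambda|Q(\lambda)|^2\mu_\lambda\le\frac14.
\]
Since $\deg Q<q$, we have $\frac1q\sum_\lambda Q(\lambda)=1$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{E: mu}
\frac1q\sum_\lambda\big(\mu_\lambda^{-1}-1\big)\ge3.
\end{equation}
For fixed $\lambda$, the components of the $Z_i$ are independent standard Gaussian vectors, real for $\lambda=1$ and complex otherwise. Their span is thus a uniformly random $N$-dimensional subspace. So $\mu_\lambda^{-1}-1$ is distributed as a ratio of independent chi-squared variables with $dN$ and $d(N+2)$ degrees of freedom, where $d\in\{1,2\}$. Its mean is $dN/(d(N+2)-2)\le1$. By Markov's inequality, \eqref{E: mu} has probability at most $1/3$. \pfbox

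\noindent\textbf{Proof of Theorem \ref{thm: free}(i):}
We may assume $m\ge2$. Let $N$ be the largest integer strictly below the stated bound. We construct a system on which the target is not reached within $N$ steps.

If $m$ is odd, split off one direction orthogonal to $\eb$, on which $G$ acts as the constant $b$. We may thus work in an even dimension $m'\ge m-1\ge1+(n+1)N$.

\emph{1) The systems.} Let $J_1,\dots,J_n$ be orthogonal matrices with $J_k^2=-I$. Put $U_0:=I$, $U_k:=J_kU_{k-1}$, and $s_k:=(b-\beta+k\pi\beta/2)/L$. Set $G=(b-Ls)I$ on $[0,s_0]$. On $[s_{k-1},s_k]$, with $\phi:=L(s-s_{k-1})/\beta$, set
\[
G=\beta(\cos\phi\,U_{k-1}+\sin\phi\,U_k)=\beta\exp(\phi J_k)U_{k-1}.
\]
Extend $G$ by constants outside $[0,s_n]$. This system lies in $\dd_0$.

The effect of an input $u$ is determined by $U_0u,\dots,U_nu$. If $\langle U_nu,\eb\rangle=0$, the Lipschitz field $G(\cdot)u$ is tangent to the hyperplane $s=s_n$, so its trajectories cannot reach that hyperplane from outside. Since $s_n\le|y|-r$, it suffices to arrange
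\begin{equation}\label{E: orth}
\langle U_nu_i,\eb\rangle=0\qquad(i\le N).
\end{equation}

\emph{2) A model on a tree.} Take the tree in which every vertex has exactly one edge of each color $1,\dots,n$, and orient its edges arbitrarily. Take rooted copies of it, numbered $0,\dots,N$. Let $\mathcal H$ be the inner product space with orthonormal basis $\{\delta_v\}$ indexed by all their vertices. For each edge of color $k$ from $v$ to $v'$, put $\mathsf J_k\delta_v=\delta_{v'}$ and $\mathsf J_k\delta_{v'}=-\delta_v$. Then $\mathsf J_k$ is orthogonal and $\mathsf J_k^2=-I$. Let $\mathsf U_0:=I$ and $\mathsf U_k:=\mathsf J_k\mathsf U_{k-1}$.

We maintain a linear isometry $\iota$ from a growing subspace of $\R^{m'}$ into $\mathcal H$. Initially $\iota\eb=\delta_o$, where $o$ is the root of copy $0$. If the input $u_i$ lies outside the domain, extend $\iota$ to it by sending the new orthogonal unit direction to the root of copy $i$, which is so far unused. Then add at most $n$ directions so that the range contains $\mathsf U_k\iota u_i$ for $1\le k\le n$. Show the controller the motion corresponding to
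\begin{equation}\label{E: answer}
U_ku_i=\iota^{-1}\mathsf U_k\iota u_i.
\end{equation}
Over at most $N$ steps, this uses at most $1+(n+1)N$ dimensions.

These answers come from one fixed system. Indeed, the span of all the vectors $\mathsf U_{k-1}\iota u_i$ and $\mathsf U_k\iota u_i$ is $\mathsf J_k$-invariant, and hence of even dimension. Define $J_k:=\iota^{-1}\mathsf J_k\iota$ on its preimage. The orthogonal complement also has even dimension, so $J_k$ extends to an orthogonal matrix with square $-I$. Induction on $k$ gives \eqref{E: answer}.

\emph{3) Reduction to closed walks.} Call a walk a \emph{sweep} if its successive colors are $1,2,\dots,k$ for some $k\ge1$. By induction, after step $i$, the part in copy $0$ of any vector in the range of $\iota$ is supported on vertices reachable from $o$ by at most $i$ sweeps. For $\iota u_i$ itself, $i-1$ sweeps suffice. Now
\[
\langle U_nu_i,\eb\rangle=\langle\mathsf U_n\iota u_i,\delta_o\rangle.
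\]
If this is nonzero, there is a closed walk made of at most $i$ sweeps that uses the color $n$. We show that such a walk has at least $2^n$ sweeps. Since $N<2^n$, this proves \eqref{E: orth}.

\emph{4) Counting sweeps.} Let $a_k$ be the number of distinct edges of color $k$ used by the walk. A closed walk in a tree crosses each of its edges in both directions. So if $v$ is an endpoint of a used edge of color $j\ge2$, the walk at some time leaves $v$ along that edge. It has then just arrived at $v$ along the edge of color $j-1$. By induction, $v$ lies on a used edge of every color below $j$.

The used edges of colors at least $k$ therefore form a nonempty forest on exactly $2a_k$ vertices. Hence
\[
a_k+a_{k+1}+\dots+a_n\le2a_k-1.
\]
Downward induction gives $a_k\ge2^{n-k}$. Each sweep crosses exactly one edge of color $1$, and each such edge is crossed at least twice. There are thus at least $2a_1\ge2^n$ sweeps. \pfbox

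\noindent\textbf{Proof of Theorem \ref{thm: free}(ii):}
We construct states $x_0=0,x_1,\dots$, each obtained from the previous one by a recorded move, with $|x_j-x_{j-1}|\le3h/2$. By Lemma \ref{lem: move}(a), one step passes between consecutive states in either direction. With $G_j:=G(x_j)$, we have $\|G_j-G_{j-1}\|\le\beta/6$.

We define a procedure $\mathrm{Solve}_j(w)$ that starts and ends at $x_j$ and returns $u$ with $|G_ju-w|\le|w|/4$. For $j=0$ it returns $w/b$ without moving. For $j\ge1$, an output $u$ of $\mathrm{Solve}_{j-1}(w)$ has $|u|\le5|w|/(4\beta)$, and so
\begin{equation}\label{E: 1124}
|G_ju-w|\le\big(\tfrac14+\tfrac5{24}\big)|w|=\tfrac{11}{24}|w|.
\end{equation}
The procedure $\mathrm{Solve}_j(w)$ returns $0$ if $w=0$. Otherwise it does the following.
\begin{itemize}
\item Go to $x_{j-1}$, obtain $u':=\mathrm{Solve}_{j-1}(w)$, and return to $x_j$.
\item By Lemma \ref{lem: move}(b), measure a vector $w'$ within $|w|/48$ of $w-G_ju'$.
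\item Go to $x_{j-1}$, obtain $u'':=\mathrm{Solve}_{j-1}(w')$, return to $x_j$, and output $u'+u''$.
\end{itemize}
By \eqref{E: 1124}, $|w'|\le\frac{23}{48}|w|$, and the residual of the output is at most
\[
\big(\tfrac{11}{24}\cdot\tfrac{23}{48}+\tfrac1{48}\big)|w|<\tfrac14|w|.
\]
The procedure uses at most six steps besides its two recursive calls, hence at most $6(2^j-1)$ steps in all.

At $x_j$, let $w$ point toward $y$ and have length $\min\{h,|y-x_j|\}$. Make the move $\mathrm{Solve}_j(w)$ and call its endpoint $x_{j+1}$. By Lemma \ref{lem: move}(c), $|x_{j+1}-x_j-w|\le|w|/2$, which also gives $|x_{j+1}-x_j|\le3h/2$.

The distance to $y$ falls by at least $h/2$ while it is at least $h$, and is at least halved at each later move. Accuracy $r$ is reached at some $x_n$ with $n\le\lceil2|y|/h\rceil+\lceil\log_2(h/r)\rceil$. The total number of steps is at most
\[
\sum_{j<n}\big(6(2^j-1)+1\big)\le6\cdot2^n\le24\,\frac hr\,2^{18L|y|/\beta}.
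\]
\pfbox

\end{document}
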